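\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}

\title{A coupling approach to the information gain\\ for selecting arms in clinical trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive trial needs a rule for deciding which arm to use next. Mozgunov and Jaki derived such a rule from the asymptotic expansion of an information gain, the difference between the standard and the weighted entropy of a Dirichlet posterior. We give an elementary proof of this expansion for any number of outcomes and any weight exponent in $(0,1)$. A coupling and Jensen's inequality reduce it to the Taylor series of $\log(1+z)$, so that neither entropy is evaluated and no asymptotics of special functions are used. The original statement needs one correction: its remainder is valid when the coefficients are evaluated at the observed frequencies, but replacing these by their limits requires a rate of convergence. We also give a short proof that the resulting design is consistent.
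\end{abstract}

\section{Introduction}

Many early phase clinical trials look for the arm whose outcome probabilities are nearest to a clinical target $\bga$. Information about such an arm is worth more than information about the others, and the weighted entropy of \citet{belis} can express this preference. \citet{mj}, hereafter MJ, used it to build a design for multinomial outcomes. Their main theorem (Theorem~1 of the arXiv text, to which all our comparisons refer) expands the information gain in powers of the sample size, and the leading term becomes the selection criterion. Related designs were later developed by \citet{kkm} and, for normal outcomes, by \citet{caruso}.

The proofs of the expansion that we know of rest on the digamma function $\psi$. \citet[Proposition~1]{km} treat binary outcomes with weight exponent $1/2$ by means of a tabulated integral, Stirling's formula and the expansion of $\psi$. For the general case, MJ express both entropies through $\psi$ and appeal to its asymptotics and to Taylor expansion, leaving the simplification to the reader. On this route every value of $\psi$ is multiplied by a count of order $n$. The approximation $\psi(s)=\log s+O(1/s)$ is therefore too crude, and the next term has to be carried until it cancels.

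In this work we construct the posterior and the weighted posterior from the same Gamma variables. The information gain is then the expected logarithm of a ratio, and the cancellation takes place before anything is approximated. The means of a Beta variable and of its reciprocal give all the accuracy required. Of the earlier argument, only the Taylor series of the logarithm is kept.

The tools are classical. The Gamma construction of the Dirichlet law can be found in \citet[Chapter~XI]{devroye}. The idea of studying the Gamma function through random variables appears in \citet{gordon}; see also \citet{khan} for short proofs of digamma inequalities. Our inequality (\ref{jensen}) is the integrated form of the well-known bounds $1/s\le\psi'(s)\le1/(s-1)$, although we prove it directly. The contribution is the use of the coupling to obtain the whole expansion from these two means.

Section~\ref{sec:methods} states the expansion and recalls the design, whose consistency is the subject of Section~\ref{sec:asymptotics}. The examples in Section~\ref{sec:examples} show why the original statement has to be corrected, and Section~\ref{sec:discussion} is a discussion. Both proofs are in the Appendix, and neither depends on the other.

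\section{Methods}\label{sec:methods}

The definitions in this section are those of MJ, with coordinates written as subscripts.

\subsection{Information-theoretic concepts}

Let $d\ge2$ and $\Sd=\{\bp\in(0,1)^d:\sum_i p_i=1\}$. Fix a target $\bga\in\Sd$, an exponent $\kappa\in(0,1)$ and prior parameters $v_1,\ldots,v_d\ge0$ with sum $\beta$. Suppose that outcome $i$ occurs $x_i$ times in $n=\sum_i x_i$ observations. The posterior density and the weight function on $\Sd$ are
\begin{equation}\label{model}
f_n(\bp)\propto\prod_{i=1}^d p_i^{\,x_i+v_i},
\qquad
\phi_n(\bp)\propto\prod_{i=1}^d p_i^{\,\gamma_i n^{\kappa}},
\end{equation}
with constants chosen so that $f_n$ and $\phi_nf_n$ both integrate to one. The information gain is the standard differential entropy minus the weighted one:
\begin{equation}\label{gain}
\Delta_n=h(f_n)-h^{\phi_n}(f_n)
=-\int_{\Sd}f_n\log f_n\,{\rm d}\bp+\int_{\Sd}\phi_nf_n\log f_n\,{\rm d}\bp .
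\end{equation}
To describe its growth, put $\eta=\lfloor(1-\kappa)^{-1}\rfloor$ and
\[
c_j(\bp)=\frac{(-1)^{j-1}}{j}\left(\sum_{i=1}^d\frac{\gamma_i^{\,j}}{p_i^{\,j-1}}-1\right),
\qquad
T_n(\bp)=\sum_{j=2}^{\eta}c_j(\bp)\,n^{j\kappa-j+1}.
\]
The term $j=2$ is the leading term of MJ, and the terms $j\ge3$ form their $\omega(\bp,\bga,\kappa,n)$.

\begin{theorem}\label{main}
Suppose that the frequencies $\bu=\bx/n$ converge to $\bal\in\Sd$ as $n\to\infty$. If $\kappa<1/2$, then $\Delta_n=O(n^{2\kappa-1})$. If $\kappa\ge1/2$, then
\begin{align}
\Delta_n&=T_n(\bu)+O\big(n^{\kappa-\eta(1-\kappa)}\big)\label{empirical}\\
&=T_n(\bal)+O\big(n^{\kappa-\eta(1-\kappa)}+n^{2\kappa-1}\|\bu-\bal\|\big).\label{limit}
\end{align}
In particular,
\begin{equation}\label{printed}
\Delta_n=T_n(\bal)+O\big(n^{\kappa-\eta(1-\kappa)}\big)
\end{equation}
whenever
\begin{equation}\label{rate}
\|\bu-\bal\|=O\big(n^{-(\eta-1)(1-\kappa)}\big).
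\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

MJ state (\ref{printed}) assuming only that $\bu\to\bal$. Read literally, that statement is false, as Section~\ref{sec:binary} shows. Formula (\ref{empirical}) is its correct form, with the same hypothesis and the same remainder. No true case of the original is lost, because (\ref{empirical}) shows that (\ref{printed}) holds exactly when $T_n(\bu)-T_n(\bal)=O(n^{\kappa-\eta(1-\kappa)})$. Since $(\eta-1)(1-\kappa)\le\kappa<1$, condition (\ref{rate}) holds for every $\kappa$ when $\bx=n\bal+O(1)$, which is the convention of \citet{km}.

\subsection{Selection criterion}

The criterion of MJ is the negative of the leading term, $\delta^{(\kappa)}(\bp,\bga)=D(\bp)\,n^{2\kappa-1}$, where
\[
D(\bp)=-c_2(\bp)=\frac12\sum_{i=1}^d\frac{(p_i-\gamma_i)^2}{p_i}.
\]
The function $D$ is continuous on $\Sd$ and vanishes only at $\bga$. The correction above leaves the criterion intact: for $\kappa\ge1/2$, (\ref{limit}) gives $n^{1-2\kappa}\Delta_n\to-D(\bal)$ however slowly $\bu$ converges.

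Now take $m$ independent arms. Arm $j$ produces independent responses with probability vector $\bal_j\in\Sd$, and is \emph{optimal} if it minimises $D(\bal_j)$. Given its counts $\bx_j$ from $n_j$ observations, $D(\bal_j)$ is estimated by a quantity $U_j$, for which MJ consider two choices. The \emph{posterior version} is $U_j=D(\bZ_j)$, with $\bZ_j$ drawn afresh from the posterior of the arm at each decision. The \emph{plug-in version} is $U_j=D(\hat\bp_j)$, where $\hat\bp_j=(\bx_j+\bv_j)/(n_j+\beta_j)$ is the posterior mode; here the prior parameters are positive, so that $\hat\bp_j\in\Sd$.

The \emph{score} of arm $j$ is $S_j=U_j\,n_j^{2\kappa-1}$. While $n_j=0$, the second factor may be any fixed non-negative number, for instance $\beta_j^{2\kappa-1}$.

\subsection{Specific assignment rules}

Rule~I (randomization) assigns the next patient to arm $j$ with probability proportional to $1/S_j$; if some scores are zero, it uses an arm with score zero. Rule~II (select the best) uses an arm with the smallest score. Under both rules the factor $n_j^{2\kappa-1}$ is dropped at the end of the trial, so the arm $\nu_N$ recommended after $N$ patients minimises $U_j$. Ties are broken arbitrarily.

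\section{Asymptotic behaviour}\label{sec:asymptotics}

Call the design \emph{consistent} if $\Prob(\nu_N\text{ is optimal})\to1$ as $N\to\infty$ for all $\bal_1,\ldots,\bal_m\in\Sd$. The probability of correct selection used by MJ averages this probability over $m$ configurations, so it then tends to one as well. The following is their Theorem~4.

\begin{theorem}\label{consistency}
In both the posterior and the plug-in version, the design is consistent
\textbf{(a)} under Rule~I if $\kappa\ge1/2$, and
\textbf{(b)} under Rule~II if $\kappa>1/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:consistency}.
\end{proof}

MJ argue through a normal approximation and the claim that every arm is used infinitely often. \citet[Theorem~2]{caruso} also proceed by infinite sampling in the normal model. We keep the idea of examining the arms that are used infinitely often, but need less: either all arms are of this kind, or one such arm is exactly on target. No normal approximation or limiting allocation proportion is involved.

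\section{Examples}\label{sec:examples}

Two examples illustrate condition (\ref{rate}). In both, $\kappa\ge1/2$.

\subsection{Binary endpoint}\label{sec:binary}

Let $d=2$, identify each vector with its first coordinate, and suppose that $\alpha\ne\gamma$. Then
\[
c_2'(\alpha)=\frac12\left(\frac{\gamma^2}{\alpha^2}-\frac{(1-\gamma)^2}{(1-\alpha)^2}\right)\ne0 .
\]
The terms of $T_n$ with $j\ge3$ carry lower powers of $n$, so the mean value theorem gives
\[
T_n(u)-T_n(\alpha)=\big(c_2'(\alpha)+o(1)\big)\,n^{2\kappa-1}(u-\alpha).
\]
By (\ref{empirical}), condition (\ref{rate}) is here necessary as well as sufficient for (\ref{printed}).

For instance, let $\gamma=1/2$, $\alpha=1/4$ and $x=\lfloor n/4+n/\log n\rfloor$ for large $n$. Then $u\to\alpha$, but (\ref{printed}) fails for every $\kappa\ge1/2$. At $\kappa=1/2$ it would assert that $\Delta_n=-1/6+O(n^{-1/2})$, whereas
\[
\Delta_n=-\frac16+\frac{16/9+o(1)}{\log n}.
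\]

\subsection{Randomly sampled responses}

For independent responses with probability vector $\bal$, Theorem~\ref{main} applies almost surely and $\|\bu-\bal\|=O_{\Prob}(n^{-1/2})$. If $1/2\le\kappa<2/3$, then $\eta=2$ and $(\eta-1)(1-\kappa)\le1/2$. Hence (\ref{printed}) holds with $O_{\Prob}$ in place of $O$. This range contains the values $0.5$, $0.55$ and $0.65$ used in the comparisons of MJ.

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{main} treats the weight function as $n^\kappa$ additional observations divided in the proportions $\bga$. This also explains the coefficients. With $\eps=n^{\kappa-1}$ and $\mathbb{D}$ the Kullback--Leibler divergence, formula (\ref{closed}) below reads
\[
\Delta_n=-n\,\mathbb{D}\Big(\bu\ \Big\|\ \frac{\bu+\eps\bga}{1+\eps}\Big)+O(\eps)
\qquad\text{for every }\kappa\in(0,1).
\]
The gain thus measures how far the additional observations move the frequencies, and the $c_j$ are the Taylor coefficients in $\eps$ of the negative of this divergence. The two regimes of the theorem come from this one formula, and $\eta$ is the last index $j$ for which $n\eps^j$ does not tend to zero.

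\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{main}}\label{app:main}

We use one standard fact. If $Y_1,\ldots,Y_k$ are independent Gamma variables with unit scale and shapes $s_1,\ldots,s_k$, then their sum $Y$ is Gamma with shape $\sum_i s_i$, and $(Y_i/Y)_i$ has the Dirichlet density proportional to $\prod_i p_i^{s_i-1}$. (Substitute $y_i=yp_i$, with Jacobian $y^{k-1}$, in the joint density.) For $k=2$ this is the Beta law.

\begin{proof}
Put $\eps=n^{\kappa-1}$ and $a_i=x_i+v_i$. The index $0$ denotes a sum over $i=1,\ldots,d$, so that $a_0=n+\beta$ and $u_0=\gamma_0=1$.

\medskip
\noindent\emph{Coupling.} For $i=1,\ldots,d$, take independent unit-scale Gamma variables $G_i$ and $H_i$ with shapes $s_i=a_i+1$ and $t_i=\gamma_in^\kappa$. By (\ref{model}), the vectors with coordinates
\[
Z_i=\frac{G_i}{G_0},\qquad Z_i'=\frac{G_i+H_i}{G_0+H_0}
\]
have densities $f_n$ and $\phi_nf_n$. For $i=0,\ldots,d$, let $B_i=G_i/(G_i+H_i)$ and $L_i=\E\log(1/B_i)$. Logarithms of Gamma variables are integrable and $Z_i'/Z_i=B_0/B_i$, so (\ref{gain}) becomes
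\begin{equation}\label{coupling}
\Delta_n=\E\log\frac{f_n(\bZ')}{f_n(\bZ)}
=\sum_{i=1}^d a_i\,\E\log\frac{Z_i'}{Z_i}
=\sum_{i=1}^d a_iL_i-a_0L_0 .
\end{equation}

\noindent\emph{Jensen's inequality.} Each $B_i$, $0\le i\le d$, is ${\rm Beta}(s_i,t_i)$, with $s_i>1$ for large $n$. Thus $\E B_i=s_i/(s_i+t_i)$ and $\E(1/B_i)=(s_i+t_i-1)/(s_i-1)$. Concavity of the logarithm gives $-\log\E B_i\le L_i\le\log\E(1/B_i)$, that is,
\begin{equation}\label{jensen}
\log\Big(1+\frac{t_i}{s_i}\Big)\le L_i\le\log\Big(1+\frac{t_i}{s_i-1}\Big).
\end{equation}
Both $a_i$ and $s_i$ equal $nu_i+O(1)$, and $u_i$ is bounded away from zero for large $n$. So both fractions in (\ref{jensen}) equal $\eps\gamma_i/u_i+O(\eps/n)$, and $L_i=\log(1+\eps\gamma_i/u_i)+O(\eps/n)$. In particular $L_i=O(\eps)$, and (\ref{coupling}) gives
\begin{equation}\label{closed}
\Delta_n=n\sum_{i=1}^d u_i\log\Big(1+\frac{\eps\gamma_i}{u_i}\Big)-n\log(1+\eps)+O(\eps).
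\end{equation}

\noindent\emph{Taylor's formula.} Insert $\log(1+z)=\sum_{j=1}^{\eta}(-1)^{j-1}z^j/j+O(z^{\eta+1})$ in (\ref{closed}). The coefficient of $n\eps^j$ is $c_j(\bu)$, and $c_1=0$. Also $n\eps^\eta\ge1$, because $\eta(1-\kappa)\le1$, so the error $O(\eps)$ is absorbed in $O(n\eps^{\eta+1})$. Therefore
\[
\Delta_n=T_n(\bu)+O(n\eps^{\eta+1}),\qquad n\eps^{\eta+1}=n^{\kappa-\eta(1-\kappa)} .
\]
For $\kappa<1/2$ we have $\eta=1$ and $T_n=0$, which gives the first claim. For $\kappa\ge1/2$ this is (\ref{empirical}). Each $c_j$ is Lipschitz near $\bal$, so $T_n(\bu)-T_n(\bal)=O(n\eps^2\|\bu-\bal\|)$, which gives (\ref{limit}). Finally, (\ref{rate}) says that $\|\bu-\bal\|=O(\eps^{\eta-1})$, and (\ref{printed}) follows.
\end{proof}

\subsection{Proof of Theorem \ref{consistency}}\label{app:consistency}

We use L\'evy's form of the Borel--Cantelli lemma \citep[Section~12.15]{williams}: if $(\mathcal F_N)$ is a filtration and $E_N\in\mathcal F_N$, then almost surely $\sum_N\Prob(E_{N+1}\mid\mathcal F_N)=\infty$ implies that infinitely many $E_N$ occur.

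\begin{proof}
Let $\mathcal F_N$ be generated by the allocations and responses of the first $N$ patients. For each arm, apply the strong law to its sequence of responses, and L\'evy's lemma to the events that it is used. Fix a history outside the exceptional null sets. In the posterior version, discard also the null event that a draw ever equals $\bga$. Laws and probabilities below are conditional on $\mathcal F_N$ along this history. Let $I\ne\emptyset$ be the set of arms used infinitely often.

\medskip
\noindent(i) \emph{If $j\in I$, then $U_j\to D(\bal_j)$ in probability.} Indeed, the posterior mode and mean tend to $\bal_j$, and the posterior variances are at most $1/n_j$.

\medskip
\noindent(ii) \emph{If $k\notin I$, then $U_k$ and $S_k$ eventually have fixed laws on $(0,\infty)$.} The laws are fixed once the data on arm $k$ stop changing, and $S_k$ is then either almost surely positive or identically zero. In the latter case only arms with score zero are used from then on. In the posterior version this rules out every arm already tried. In the plug-in version an arm already tried can be used only if $\hat\bp_j=\bga$; the new response changes $\hat\bp_j$, so the arm is never used again. Both conclusions contradict $I\ne\emptyset$.

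\medskip
If $I$ contains all arms, (i) gives $\Prob(\nu_N\text{ is optimal}\mid\mathcal F_N)\to1$. The same holds if $D(\bal_j)=0$ for some $j\in I$. In that case $U_j\to0$, while by (i) and (ii) the estimate $U_k$ of each non-optimal arm has a limit law on $(0,\infty)$.

Otherwise there is an arm $k\notin I$, and $D(\bal_j)>0$ for all $j\in I$. We show that this is impossible.

\smallskip
\noindent\textbf{(a) Rule I.} Since $\kappa\ge1/2$, (i) and (ii) give $b,K>0$ such that, for large $N$, the event $\{S_k\le K,\ \min_{j\in I}S_j\ge b\}$ has probability at least $1/2$. On this event an arm outside $I$ is used with probability at least $K^{-1}/(K^{-1}+m/b)$.

\smallskip
\noindent\textbf{(b) Rule II.} Since $\kappa>1/2$, (i) gives $\min_{j\in I}S_j\to\infty$ in probability. By (ii), an arm outside $I$ is used with probability tending to one.

\smallskip
Under either rule, the probabilities of using some fixed arm outside $I$ have an infinite sum. By L\'evy's lemma that arm is used infinitely often, a contradiction. Hence $\Prob(\nu_N\text{ is optimal}\mid\mathcal F_N)\to1$ almost surely, and bounded convergence completes the proof.
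\end{proof}

\end{document}
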